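# An averaging proof of convergence for a semi-parametric mixture algorithm: Application to local FDR estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robin, Bar-Hen, Daudin and Pierre fit a two-component mixture with one known component by iterating a weighted kernel estimate. Their main theorem says that, when the coefficients of the iteration are positive, it has a unique fixed point and reaches it in the limit from any non-negative, non-zero initial weights. We give a short proof of this theorem, based on one identity: after rescaling, each step averages the ratios between two runs of the algorithm. Existence, uniqueness and a geometric rate of convergence then follow from a single inequality. No fixed point theorem, projective metric or compactness argument is used.

**Key words:** Fixed point, Local FDR, Mixture model, Weighted kernel estimate.

## 1 Introduction

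Let $x_1,\dots,x_n$ be observations from the mixture density

$$g(x)=af(x)+(1-a)\phi(x), \tag{1}$$

in which $\phi$ is given and $f$ is to be estimated. For a fixed proportion $a$ and a fixed bandwidth, [Robin *et al.* (2007)] alternate two operations:

- estimate $f$ by a kernel estimate in which each observation carries a weight;
- replace each weight by the resulting posterior probability that the observation comes from $f$.

In multiple testing, one minus the limiting weight estimates the local false discovery rate (FDR). The method is implemented in `kerfdr` ([Guedj *et al.* (2009)]), and a non-iterative variant is studied by [Nguyen and Matias (2014)].

In this note we give a simpler proof of Theorem 1 of [Robin *et al.* (2007)]: if the coefficients of the iteration are positive, all non-negative, non-zero initial weights lead to the same limit, which is the only fixed point among such weights.

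The original proof transfers the problem to the simplex (their Lemma 1) and obtains a fixed point from Brouwer's theorem. It then introduces a distance, which is Hilbert's projective metric (their Lemma 2), and shows by a case analysis that each step strictly reduces it (their Lemma 3). Passing from this strict decrease to convergence takes a further compactness argument, as in [Edelstein (1962)], which is left implicit. The theorem can also be deduced from nonlinear Perron–Frobenius theory ([Solow and Samuelson (1953)], [Krause (1986)], [Lemmens and Nussbaum (2012)]), but the general results rest in turn on a fixed point theorem or on the projective metric.

Our proof needs one identity, one induction and the convergence of Cauchy sequences in $\mathbb{R}^n$. The principle behind it is classical. That repeated averaging shrinks the range of a list of numbers is Markov's 1906 argument for positive transition matrices (see [Seneta (1996)]), and we use it in the form known as Doeblin's condition. Following the range of the ratios of two positive vectors is an idea found in [Solow and Samuelson (1953)], in [Hopf (1963)] and in the original proof. [Gaubert and Qu (2013)] describe the links between Doeblin's coefficient and the projective metric. Our contribution is to notice that the present nonlinear iteration is *exactly* such an averaging, by identity (5) below. We have not found this observation in earlier work on the algorithm.

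Section 2 contains the theorem and its proof. The hypotheses are examined in Section 3, and Section 4 expresses the rate of convergence in terms of the local FDR.

## 2 Convergence of the estimation algorithm

### 2.1 The iteration

Let $k_i$ be the kernel centered at $x_i$ and put $b_{ij}=a\,k_i(x_j)/[(1-a)\phi(x_j)]$. This particular form plays no role below. Weight vectors belong to

$$\mathcal{C}=\{\mathbf{u}\in\mathbb{R}^n:\ u_i\ge 0\text{ for all }i,\ \mathbf{u}\neq\mathbf{0}\}.$$

One step of the algorithm replaces $\mathbf{u}$ by $\boldsymbol\psi(\mathbf{u})$, where

$$\psi_j(\mathbf{u})=\frac{B_j(\mathbf{u})}{S(\mathbf{u})+B_j(\mathbf{u})},\qquad S(\mathbf{u})=\sum_i u_i,\qquad B_j(\mathbf{u})=\sum_i u_i b_{ij}. \tag{2}$$

Throughout this section all the $b_{ij}$ are positive. We set $b=\min_{i,j}b_{ij}$ and $\delta=b/(1+b)$. The map $\boldsymbol\psi$ is continuous on $\mathcal{C}$, and since $B_j\ge bS$ on $\mathcal{C}$, it satisfies

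$$\delta\le\psi_j(\mathbf{u})<1,\qquad \boldsymbol\psi(c\,\mathbf{u})=\boldsymbol\psi(\mathbf{u})\quad\text{for } c>0. \tag{3}$$

### 2.2 Existence, uniqueness and convergence

**Theorem 1** *Assume that $b_{ij}>0$ for all $i,j$. Then $\boldsymbol\psi$ has exactly one fixed point $\mathbf{u}^*$ in $\mathcal{C}$. For every $\mathbf{u}^0\in\mathcal{C}$, the sequence $\mathbf{u}^{\ell+1}=\boldsymbol\psi(\mathbf{u}^\ell)$ converges to $\mathbf{u}^*$, and*

$$\max_j|u_j^\ell-u_j^*|\le\delta^{-2}(1-\delta)^{\ell-1}\qquad\text{for all }\ell\ge1. \tag{4}$$

The proof comes from the following identity, valid for vectors $\mathbf{u}$ and $\mathbf{v}$ with positive coordinates:

$$s\,\frac{\psi_j(\mathbf{u})}{\psi_j(\mathbf{v})}=\psi_j(\mathbf{u})\,s+\big(1-\psi_j(\mathbf{u})\big)\,t_j,\qquad\text{where } s=\frac{S(\mathbf{u})}{S(\mathbf{v})},\quad t_j=\frac{B_j(\mathbf{u})}{B_j(\mathbf{v})}. \tag{5}$$

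Both $s$ and $t_j$ are averages of the ratios $u_i/v_i$. So the new ratios, multiplied by $s$, are averages of the old ones, and all of them give weight at least $\delta$ to the same number $s$. The next lemma records this. It is proved, together with (5), in the Appendix.

**Lemma 1** *Let $\mathbf{u}$ and $\mathbf{v}$ have positive coordinates, and let $I$ be a bounded interval containing all the ratios $u_i/v_i$. Then $I'=\delta s+(1-\delta)I$ is a subinterval of $I$, of length $(1-\delta)|I|$, which contains $s$ and all the numbers $s\,\psi_j(\mathbf{u})/\psi_j(\mathbf{v})$.*

**Proof of Theorem 1.** Let $(\mathbf{u}^\ell)$ and $(\mathbf{v}^\ell)$ be two sequences of iterates started in $\mathcal{C}$. By (3), their coordinates lie in $[\delta,1]$ for $\ell\ge1$. Put $I_1=[\delta,1/\delta]$.

We claim that for each $\ell\ge1$ there are a number $c_\ell$ and an interval $I_\ell\subset I_1$ of length $(1-\delta)^{\ell-1}|I_1|$ such that

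$$c_\ell\in I_\ell\qquad\text{and}\qquad c_\ell\,u_j^\ell/v_j^\ell\in I_\ell\quad\text{for all } j.$$

For $\ell=1$, take $c_1=1$. To pass from $\ell$ to $\ell+1$, apply Lemma 1 to $c_\ell\mathbf{u}^\ell$, $\mathbf{v}^\ell$ and $I_\ell$. Since $\boldsymbol\psi(c_\ell\mathbf{u}^\ell)=\mathbf{u}^{\ell+1}$, we may take $c_{\ell+1}=s$ and $I_{\ell+1}=I'$.

As $v_j^\ell\le1$, $c_\ell\ge\delta$ and $|I_1|\le1/\delta$, the claim gives

$$|u_j^\ell-v_j^\ell|=\frac{v_j^\ell}{c_\ell}\left|c_\ell\frac{u_j^\ell}{v_j^\ell}-c_\ell\right|\le\frac{|I_\ell|}{\delta}\le\delta^{-2}(1-\delta)^{\ell-1}. \tag{6}$$

Choose $\mathbf{v}^0=\mathbf{u}^m$ with $m$ arbitrary, so that $\mathbf{v}^\ell=\mathbf{u}^{\ell+m}$. Then (6) says that $(\mathbf{u}^\ell)$ is a Cauchy sequence. Its limit lies in $[\delta,1]^n$ and is a fixed point, by continuity.

Now choose for $\mathbf{v}^0$ any fixed point in $\mathcal{C}$. Then (6) says that every sequence of iterates converges to it, with the bound (4). In particular there is only one such fixed point. ■

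## 3 Role of the hypotheses

Nothing in this section or the next is needed for Theorem 1.

**Sign of the initial value.** The original statement writes $\boldsymbol\psi$ as a map on $\mathbb{R}^n$ and allows any initial value. Its proof takes place in the compact simplex, so the weights are understood to be non-negative. [Nguyen and Matias (2014)] likewise take $[0,1]^n\setminus\{\mathbf{0}\}$ as the domain.

Theorem 1 loses nothing here. The map is undefined at $\mathbf{0}$, and non-positive initial values are covered because $\boldsymbol\psi(-\mathbf{u})=\boldsymbol\psi(\mathbf{u})$. With mixed signs the statement is false. Take $n=2$, $b_{11}=b_{22}=1$ and $b_{12}=b_{21}=2/3$. At $\mathbf{u}=(2/3,-1/2)$ we find $S=1/6$, $B_1=1/3$ and $B_2=-1/18$. Hence this vector is a fixed point, in addition to $(5/11,5/11)$.

**Vanishing coefficients.** [Robin *et al.* (2007)] remark that it is enough for all weights to become positive after finitely many steps. The proof above covers this case too.

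Suppose that $M=(b_{ij})$ is non-negative and that all entries of some power $M^N$ are at least $\mu>0$. Then $M$ has no zero row or column. So $\boldsymbol\psi$ maps $\mathcal{C}$ into itself, and $B_j(\mathbf{v})>0$ whenever $\mathbf{v}$ has positive coordinates.

Scale $\mathbf{u}^0$ so that $S(\mathbf{u}^0)=1$, and put $K=n(1+\max_{i,j}b_{ij})$. We have $S(\mathbf{u}^\ell)\le n$ for all $\ell$, hence $u_j^{\ell+1}\ge B_j(\mathbf{u}^\ell)/K$, and so $u_j^N\ge\mu/K^N$. Since $\mathbf{u}^0$ is arbitrary, the same bound holds at every step $\ell\ge N$. The proof of Theorem 1, begun at step $N$ with $\delta=\mu/K^N$, then gives a unique fixed point in $\mathcal{C}$ and geometric convergence to it.

The same remark also mentions the condition that no observation be isolated within its kernel. That condition alone does not ensure uniqueness. If $M$ is block diagonal with two $2\times2$ blocks of ones, both $(1/2,1/2,0,0)$ and $(0,0,1/2,1/2)$ are fixed points.

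## 4 Application: Local FDR

Assume again that all $b_{ij}$ are positive. The estimated local FDR of observation $j$ is $\widehat{\ell FDR}(x_j)=1-u_j^*$.

The proof of Lemma 1 uses $\delta$ only as a lower bound on the numbers $\psi_j(\mathbf{u})$ for the first vector $\mathbf{u}$. When the first of the two sequences is constant and equal to $\mathbf{u}^*$, we may therefore apply the lemma with $\min_j u_j^*$ in place of $\delta$, keeping the same $I_1$. For every sequence of iterates $(\mathbf{v}^\ell)$ started in $\mathcal{C}$, this gives

$$\max_j|v_j^\ell-u_j^*|\le\delta^{-2}\Big(\max_j\widehat{\ell FDR}(x_j)\Big)^{\ell-1}\qquad\text{for all }\ell\ge1.$$

Thus the largest estimated local FDR bounds the rate of convergence of the algorithm. The bound may be conservative, since in practice this maximum is often close to 1 and $\delta$ is often very small.

## References

[Edelstein (1962)] Edelstein, M. (1962). On fixed and periodic points under contractive mappings. *J. London Math. Soc.* **37** 74–79.

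[Gaubert and Qu (2013)] Gaubert, S. and Qu, Z. (2013). Dobrushin ergodicity coefficient for Markov operators on cones, and beyond. arXiv:1302.5226.

[Guedj *et al.* (2009)] Guedj, M., Robin, S., Celisse, A. and Nuel, G. (2009). Kerfdr: a semi-parametric kernel-based approach to local false discovery rate estimation. *BMC Bioinformatics.* **10** 84.

[Hopf (1963)] Hopf, E. (1963). An inequality for positive linear integral operators. *J. Math. Mech.* **12** 683–692.

[Krause (1986)] Krause, U. (1986). Perron's stability theorem for non-linear mappings. *J. Math. Econom.* **15** 275–282.

[Lemmens and Nussbaum (2012)] Lemmens, B. and Nussbaum, R. (2012). *Nonlinear Perron–Frobenius Theory.* Cambridge University Press.

[Nguyen and Matias (2014)] Nguyen, V. H. and Matias, C. (2014). Nonparametric estimation of the density of the alternative hypothesis in a multiple testing setup. Application to local false discovery rate estimation. *ESAIM Probab. Stat.* **18** 584–612.

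[Robin *et al.* (2007)] Robin, S., Bar-Hen, A., Daudin, J.-J. and Pierre, L. (2007). A semi-parametric approach for mixture models: Application to local FDR estimation. Research Report No. 3, Statistics for Systems Biology Group, Jouy-en-Josas/Paris/Evry.

[Seneta (1996)] Seneta, E. (1996). Markov and the birth of chain dependence theory. *Internat. Statist. Rev.* **64** 255–263.

[Solow and Samuelson (1953)] Solow, R. M. and Samuelson, P. A. (1953). Balanced growth under constant returns to scale. *Econometrica.* **21** 412–424.

## Appendix

**Proof of Lemma 1.** The numbers $s$ and $t_j$ are means of the ratios $u_i/v_i$, with weights proportional to $v_i$ and to $v_ib_{ij}$ respectively. Hence they lie in $I$, and it follows that $s\in I'\subset I$.

By (2), we have $1/(S\psi_j)=1/S+1/B_j$ and $S\psi_j=(1-\psi_j)B_j$. Using the first relation at $\mathbf{v}$ and the second at $\mathbf{u}$, we get

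$$\frac{S(\mathbf{u})\psi_j(\mathbf{u})}{S(\mathbf{v})\psi_j(\mathbf{v})}=\frac{S(\mathbf{u})\psi_j(\mathbf{u})}{S(\mathbf{v})}+\frac{S(\mathbf{u})\psi_j(\mathbf{u})}{B_j(\mathbf{v})}=\psi_j(\mathbf{u})\,s+\big(1-\psi_j(\mathbf{u})\big)\,t_j,$$

which is (5). The right-hand side equals $\delta s+\big[(\psi_j(\mathbf{u})-\delta)\,s+(1-\psi_j(\mathbf{u}))\,t_j\big]$. The two coefficients in the bracket are non-negative by (3) and sum to $1-\delta$, so the bracket lies in $(1-\delta)I$. ■
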